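# The Competitiveness of Nearly Uniform Metrical Task Systems Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the optimal randomized competitiveness of a given $k$-point metric space is NP-hard to compute, both for the task system with unrestricted tasks and for the $(k-1)$-server problem. For spaces with distances between $1$ and $\Delta$, where $1<\Delta\le 2$ is a fixed rational, we find the exact threshold of approximability. An eigenvalue computation determines the competitiveness within a factor of $\Delta+o(1)$ as $k\to\infty$, and every fixed factor below $\Delta$ is NP-hard to achieve.

We also prove that, for any $\Delta\ge1$ and any space with distances between $1$ and $\Delta$, the task system competitiveness $C$ and the server competitiveness $S$ satisfy $S\le C\le(\sqrt S+\sqrt\Delta)^2$. The two therefore agree asymptotically whenever $\Delta=o(\log k)$. The case $\Delta=1$ recovers the asymptotic bound of Irani and Seiden.

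Keywords: *Online Algorithms; Randomized Algorithms; Task Systems; Server Problems; Hardness of Approximation.*

## 1 The River Problem and Other Preliminaries

A street vendor works in a town divided by a river. There are $n$ sites on each bank, and $k=2n$ sites in all. A ferry takes her from any site to any site on the other bank for one dollar. Some pairs of sites on the same bank are joined by a road, which also costs one dollar. Where there is no road, she can cross the river twice. At each step an inspector visits one site, and if the vendor is there she must move.

If all roads are present, the space is uniform, and the best randomized competitiveness is about $\ln k$. If there are none, it is twice as large. Table 1, which follows from the results below, shows that the number of roads does not decide between these cases. We will see that, unless P = NP, no efficiently computable property of the road map does.

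| Roads on each bank | Competitiveness |
|---|---|
| all | $(1+o(1))\ln k$ |
| all, except those among a fixed half of the sites | $(2+o(1))\ln k$ |
| each present independently with probability $1/2$ | $(1+o(1))\ln k$, with high probability |
| none | $(2+o(1))\ln k$ |

**Table 1. Four instances of the river problem**

In general, let $M$ be a metric space of $k\ge3$ states. We call $M$ a *$\Delta$-space* if $1\le d(x,y)\le\Delta$ for all $x\neq y$. After scaling, every finite metric space is a $\Delta$-space for some $\Delta$. We consider two online problems on $M$.

- In the *task system*, the request at step $t$ is an arbitrary function $\tau^t:M\to[0,\infty)$. The algorithm sees it, chooses a state $x^t$, and pays the movement cost $d(x^{t-1},x^t)$ and the service cost $\tau^t(x^t)$.
- In the *evasion problem*, the request is a state. The algorithm must choose $x^t$ different from that state, and it pays only for movement. This is the $(k-1)$-server problem, described by the position of the uncovered point.

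A randomized algorithm is *$c$-competitive* if, on every fixed request sequence, its expected cost is at most $c\cdot\mathrm{OPT}+a$. Here $\mathrm{OPT}$ is the optimal offline cost, and $a$ does not depend on the sequence. Let $C(M)$ and $S(M)$ be the infima of such $c$ for the task system and for the evasion problem. As usual, online algorithms are not limited in running time. We write $H_j=1+\frac12+\dots+\frac1j$.

The deterministic versions of these two numbers are $2k-1$ and $k-1$ on every space [5, 16]. In the randomized case, the uniform space has $S=H_{k-1}$ [10, 17] and $C\ge H_k$ [5]. For that space, Irani and Seiden [13] proved $C\le H_k+O(\sqrt{\log k})$, and the error term was later reduced to $O(\log\log k)$ [1]. Bein, Larmore and Noga [3] gave the bound $\frac32H_k-\frac1{2k}$, which is strong when $k$ is small. They proposed to approach the optimal value by successively finer subdivisions.

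On other spaces the answer depends on the metric. Both $C(M)$ and $S(M)$ are always $\Omega(\log k)$ and $O(\log^2k)$, and both extremes occur [6, 7]. They are within a constant factor of each other (see [2, 6]). Exact server ratios have been found for some very small spaces [14, 15], and Mömke [19] gave an approximation scheme for the server problem on a fixed finite space. Burley and Irani [8] proved PSPACE-hardness for *deterministic* competitiveness when a *restricted set of tasks* is part of the input. We know of no earlier hardness result in which the input is the metric space alone.

Our main result, Theorem 4, is that for $1<\Delta\le2$ the competitiveness of a $\Delta$-space can be approximated within a factor of $\Delta+o(1)$, and no better unless P = NP. Thus the problem is hard arbitrarily close to the uniform metric. Section 2 compares $C$ with $S$ and gives the approximation. Section 3 gives the online algorithm on which the hardness proof rests.

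We first review three standard facts.

- [Tasks include evasion] $S(M)\le C(M)$. Replace a request at $x$ by the task with cost $2\Delta$ at $x$ and $0$ elsewhere. An algorithm which would pay this cost can instead step out and back.

- [Set requests] To prove a lower bound on $S(M)$, we may use requests of the form "move into the nonempty set $T$." To simulate one, give an evasion algorithm $N$ passes through the states outside $T$. If it visits $T$, serve the set request at that visit. Otherwise it has paid at least $N$, and we make a detour of length at most $2\Delta$. The online cost grows by a factor of at most $1+2\Delta/N$, and $N$ is arbitrary. Any offline solution for the set requests also serves the simulated requests.

- [Elimination] Request a set $T$, then remove its states in uniformly random order, requesting the remaining set each time, until one state is left. When $j\ge2$ states remain, an online algorithm is displaced with probability $1/j$. If the states of $T$ are at mutual distance at least $r$, its expected cost after entering $T$ is therefore at least $r(H_{|T|}-1)$. An offline algorithm can go directly to the survivor.

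## 2 The Guessing Algorithm

All our upper bounds start from an algorithm which makes random guesses about the future, and which does well if the guesses are right. The following lemma removes that condition, at a price logarithmic in the probability of being right.

The lemma is a form of Blum and Burch's method for combining online algorithms [4], and the resampling rule is that of Geulen, Vöcking and Winkler [11]. Mikkelsen [18] used such methods to replace advice by randomization.

**Lemma 1** *Let $\mathcal A$ be a randomized online algorithm for either problem on a $\Delta$-space, and let $\eta>0$. There is a randomized online algorithm $\mathcal B$ with the following property. For every request sequence, and every event $\mathcal E$ of positive probability concerning the random choices of $\mathcal A$,*
$$\mathbb E[\mathrm{cost}_{\mathcal B}]\le(1+\eta)\left(\mathbb E[\mathrm{cost}_{\mathcal A}\mid\mathcal E]+\frac\Delta\eta\ln\frac1{\Pr[\mathcal E]}\right).$$
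*The event may depend on the entire request sequence.*

*Proof:* Regard $\mathcal A$ as a deterministic algorithm with a random seed $\omega$, drawn from a distribution $\pi^0$. Let $c^t(\omega)$ be its cost at step $t$, and let $\lambda=\eta/\Delta$. Define
$$z^t=\int e^{-\lambda c^t}\,d\pi^{t-1},\qquad d\pi^t=\frac{e^{-\lambda c^t}}{z^t}\,d\pi^{t-1}.$$

Algorithm $\mathcal B$ holds one seed, initially drawn from $\pi^0$. At step $t$ it keeps its seed $\omega$ with probability $e^{-\lambda c^t(\omega)}$, and otherwise draws a new seed from $\pi^t$. It then serves the request in the state that $\mathcal A$ would use with the seed now held.

By induction, that seed has distribution $z^t\pi^t+(1-z^t)\pi^t=\pi^t$. The cost of the step is at most $c^t$ evaluated at this seed, plus $\Delta$ if a new seed was drawn.

A new seed is drawn with probability $1-z^t\le\ln(1/z^t)$. Since $\int e^{\lambda c^t}d\pi^t=1/z^t$, Jensen's inequality gives $\int c^t\,d\pi^t\le\lambda^{-1}\ln(1/z^t)$. Hence
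$$\mathbb E[\mathrm{cost}_{\mathcal B}]\le\left(\Delta+\frac1\lambda\right)\ln\frac1{\prod_tz^t}.$$
A second use of Jensen's inequality gives
$$\prod_tz^t=\mathbb E\left[e^{-\lambda\,\mathrm{cost}_{\mathcal A}}\right]\ge\Pr[\mathcal E]\cdot e^{-\lambda\,\mathbb E[\mathrm{cost}_{\mathcal A}\mid\mathcal E]},$$
and the lemma follows. $\square$

Our first application converts service costs into evasion requests.

**Theorem 1** *Every $\Delta$-space satisfies*
$$S(M)\le C(M)\le\left(\sqrt{S(M)}+\sqrt\Delta\right)^2.$$

*Proof:* The first inequality was noted in Section 1. For the second, let $s>S(M)$, so that $s\ge1$. Take an $s$-competitive evasion algorithm with additive constant $a$, and call it the evader. Let $\eta=\sqrt{\Delta/s}$.

We define an algorithm $\mathcal A$ for the task system. On receiving $\tau^t$, it simulates one unit of time. During this time, requests arrive at each state $x$ as a Poisson process of rate $\tau^t(x)/\eta$, and are passed to the evader. These processes are independent of each other and of the evader's random choices.

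Let $X^t(u)$, for $0\le u\le1$, be the evader's position. Algorithm $\mathcal A$ serves $\tau^t$ at a state which minimizes $\tau^t$ among those visited during this unit of time. Its service cost is thus at most $\int_0^1\tau^t(X^t(u))\,du$. Its states form a subsequence of the evader's route, so its total movement is at most the evader's total movement $D$.

Fix an optimal offline schedule $y^1,y^2,\dots$, with movement cost $D^*$ and service cost $V^*$. Let $\mathcal E$ be the event that, for every $t$, no request arrives at $y^t$ during the $t$-th unit of time. Then
$$\ln\frac1{\Pr[\mathcal E]}=\frac{V^*}\eta .$$
On $\mathcal E$, the same schedule evades all simulated requests. Hence $\mathbb E[D\mid\mathcal E]\le sD^*+a$.

Conditioning on $\mathcal E$ does not affect the Poisson processes at states other than $y^t$. So the evader's own position is requested at rate $\tau^t(X^t(u))/\eta$ whenever $X^t(u)\ne y^t$. Each such request costs it at least $1$. Therefore
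$$\mathbb E\left[\sum_t\int_0^1\tau^t(X^t(u))\,\mathbf 1[X^t(u)\ne y^t]\,du\ \Big|\ \mathcal E\right]\le\eta\,\mathbb E[D\mid\mathcal E].$$
The times at which $X^t(u)=y^t$ contribute at most $V^*$ to the service cost. Thus
$$\mathbb E[\mathrm{cost}_{\mathcal A}\mid\mathcal E]\le(1+\eta)(sD^*+a)+V^*.$$

Lemma 1 now gives an algorithm of expected cost at most
$$(1+\eta)^2(sD^*+a)+(1+\eta)\left(1+\frac\Delta{\eta^2}\right)V^*.$$
Since $\eta s=\sqrt{\Delta s}\ge1$, we have $1+\Delta/\eta^2=1+s\le(1+\eta)s$. The competitiveness is therefore at most $(1+\eta)^2s=(\sqrt s+\sqrt\Delta)^2$. Let $s$ decrease to $S(M)$. $\square$

Bubeck, Coester and Rabani [6] proved that $S(M)=\Omega(\log k)$ on every $k$-point space. Hence Theorem 1 gives $C(M)=(1+o(1))S(M)$ whenever $\Delta=o(\log k)$.

We next estimate both numbers by an eigenvalue. For $\theta\ge0$, let $W_\theta$ be the $k\times k$ matrix with zero diagonal and with entries $e^{-\theta d(x,y)}$ elsewhere. Its largest eigenvalue is continuous and strictly decreasing in $\theta$. Let $h=h(M)$ be the value of $\theta$ at which this eigenvalue equals $1$. Bounding the row sums gives
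$$\frac{\ln(k-1)}\Delta\le h\le\ln(k-1).\tag{1}$$

Let $v$ be a positive vector with $W_hv=v$. Then $P(x,y)=W_h(x,y)\,v(y)/v(x)$ defines a Markov chain which changes state at every step. Started at $y^0$, it follows a given walk $y^0,\dots,y^j$ of length $\ell$, with consecutive states distinct, with probability
$$e^{-h\ell}\,\frac{v(y^j)}{v(y^0)}.\tag{2}$$
The number $h$ and the chain $P$ are Shannon's capacity and optimal source for a noiseless channel with unequal symbol durations [20].

**Theorem 2** *Every $\Delta$-space satisfies*
$$h-\ln H_{k-1}\le S(M)\le\left(1+\sqrt{\Delta h}\right)^2.$$

*Proof:* For the upper bound, let $\mathcal A$ take one step of $P$ whenever its state is requested. By the triangle inequality, some optimal offline algorithm also moves only when its state is requested. Let $\mathcal E$ be the event that $\mathcal A$ makes exactly the same moves.

On $\mathcal E$, the cost of $\mathcal A$ is $\mathrm{OPT}$. By (2), $\ln(1/\Pr[\mathcal E])\le h\cdot\mathrm{OPT}+b$, where $b=\ln(\max v/\min v)$. Lemma 1 gives competitiveness $(1+\eta)(1+\Delta h/\eta)$. Take $\eta=\sqrt{\Delta h}$.

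For the lower bound we use set requests. Let the offline algorithm take $N$ steps of $P$, and let $\ell\ge N$ be the length of its walk. For a step from $y$ to $Y$, draw $U$ uniformly from $(0,P(y,Y)]$ and request
$$T=\{x:P(y,x)\ge U\}.$$
Then eliminate the states of $T\setminus\{Y\}$ in random order. Given the past and $U$, the state $Y$ is uniform on $T$, so this is a uniformly random elimination of $T$.

The online algorithm begins the step at $y\notin T$. Given $T$, its expected cost for the step is therefore at least $H_{|T|}\ge\ln|T|$.

Rank the states other than $y$ in decreasing order of $P(y,\cdot)$, and let $r(x)$ be the rank of $x$. Then $|T|\ge r(Y)$. The numbers $1/(r(x)H_{k-1})$ form a probability distribution, so the non-negativity of relative entropy gives
$$\mathbb E[\ln r(Y)]\ge\mathbb E\left[\ln\frac1{P(y,Y)}\right]-\ln H_{k-1}.$$
Sum over the steps and use (2). The expected online cost is at least
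$$h\,\mathbb E[\ell]-b-N\ln H_{k-1}\ge(h-\ln H_{k-1})\,\mathbb E[\ell]-b.$$
Since $\mathrm{OPT}\le\ell$, letting $N\to\infty$ completes the proof. $\square$

## 3 The Pouring Algorithm

The gap in Theorem 2 comes from not knowing whether a typical online move costs $1$ or $\Delta$. We now show that an independence number can settle this question.

Let $M$ be a $2$-space, and let $G$ be the graph whose edges are the pairs of states at distance exactly $1$. For a set $T$ of states, let $\alpha(T)$ be the size of a largest independent set of $G$ inside $T$. Write $\alpha=\alpha(M)$.

Fix an integer $m\ge2$, and put
$$\mu=\left(1+\frac1m\right)^{-m^2},\qquad\gamma=\frac\mu{m^2},\qquad\beta=\frac\gamma{m^2}.$$
A *split* of $T$ is a pair of disjoint subsets $X,Y\subseteq T$, each of size at least $\gamma|T|$, with no edge between them. We name the two parts so that $\alpha(X)\le\alpha(Y)$. Independent sets in $X$ and $Y$ can be combined, so
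$$\alpha(X)\le\tfrac12\alpha(T).\tag{3}$$
Recursions of this kind are familiar from Ramsey theory; see, for example, [9].

The algorithm has two parts. On a set with no split, it evades requests almost entirely along edges. On a set with a split, it makes a guess, and (3) will show that these guesses are cheap.

We describe the first part, which we call a *stage*, in distributional form. Let $T$ have no split, and suppose that $t=|T|\ge1/\gamma$. A state of $T$ is *alive* until it is requested. The stage begins with a move to a uniformly random state of $T$. Put
$$n_i=\left\lceil t\left(1+\frac1m\right)^{-i}\right\rceil\qquad(0\le i\le m^2).$$
The stage consists of $m^2$ rounds. Round $i$ lasts while the number of alive states falls from $n_{i-1}$ to $n_i$. During this round, each alive state may hold probability at most
$$\kappa_i=\frac{1+1/m}{n_i},$$
and it is *full* if it holds exactly that much.

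When an alive state is requested, we pour its probability into its alive neighbors in $G$, until nothing is left or all of them are full. Any remainder goes to other alive states which are not full. All choices follow a fixed order. The procedure is well defined, since capacities do not decrease from round to round, and the total alive capacity is always at least $1+1/m$.

**Lemma 2** *(a) The expected cost of a stage, complete or not, is at most $m+6$.*

*(b) A complete stage lowers the natural logarithm of the number of alive states by at least $m-1$.*

*Proof:* Note that $n_i\ge\mu t\ge m^2$ for all $i$.

Part (a): We have $n_{i-1}\le(1+1/m)n_i+1$. The total probability poured in round $i$ is thus at most
$$(n_{i-1}-n_i)\,\kappa_i\le\left(\frac1m+\frac1{m^2}\right)\left(1+\frac1m\right).$$

Let $X$ be the set of states which, in this round, pour some probability into a non-neighbor. Let $Y$ be the set of states which are alive and not full when the round ends or the input stops. At that time the unused capacity is at least $1/m$, so
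$$|Y|\ge\frac1{m\kappa_i}=\frac{n_i}{m+1}\ge\frac{\mu t}{m^2}=\gamma t.$$

Within a round, a full state remains full for as long as it is alive. When a state of $X$ poured into a non-neighbor, all its alive neighbors were full. Consequently there is no edge between $X$ and $Y$. These sets are disjoint and $T$ has no split, so $|X|<\gamma t$.

The probability which moves along non-edges is therefore at most
$$\gamma t\,\kappa_i\le\frac1{m^2}\left(1+\frac1m\right),$$
and each unit of it costs at most $1$ extra. Adding up the rounds and the initial move, the stage costs at most
$$2+m^2\left(\frac1m+\frac2{m^2}\right)\left(1+\frac1m\right)=m+5+\frac2m\le m+6.$$

Part (b): We have $n_{m^2}\le\mu t+1\le\mu t\,(1+1/m^2)$. Hence
$$\ln\frac t{n_{m^2}}\ge m^2\ln\left(1+\frac1m\right)-\frac1{m^2}\ge m-\frac12-\frac14.\qquad\square$$

We now define the *Pouring Algorithm*. It is intended for a request sequence which misses some unknown state $z$. It keeps a set $T$ of candidates for $z$, initially all of $M$, and repeatedly applies the first applicable rule.

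1. If $|T|<1/\gamma$, guess $z$ uniformly from $T$ and move there. From then on, move only if forced to.
2. If $T$ has a split, take the first one, $(X,Y)$, in a fixed order, and guess whether $z\in X$. With probability $\beta$, guess "yes" and replace $T$ by $X$. Otherwise guess "no" and replace $T$ by $T\setminus X$.
3. Otherwise, run a stage on $T$, and replace $T$ by the set of its states which are still alive.

**Lemma 3** *Fix a request sequence which misses $z$, and let $\mathcal E$ be the event that all guesses are correct. From any start state,*
$$\mathbb E[\mathrm{cost}\mid\mathcal E]\le\ln k+O\!\left(\frac{\ln k}m+m\right),\qquad\ln\frac1{\Pr[\mathcal E]}=O\!\left(\frac{\ln k}{m^2}+m\ln2\alpha\right).$$
*The implied constants are absolute.*

*Proof:* The evolution of $T$ depends only on the requests and the guesses. Thus $\mathcal E$ prescribes one sequence of guesses, and it has no effect on the random moves within a stage.

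The set $T$ only shrinks and is never empty. By Lemma 2(b), at most $1+(\ln k)/(m-1)$ stages are begun. Each costs at most $m+6$. On $\mathcal E$, rule 1 costs at most $2$, and no move is needed after it. This proves the first bound.

Each use of rule 2 multiplies $|T|$ by at most $1-\gamma$, so there are at most $(\ln k)/\gamma$ uses. By (3), at most $\log_2\alpha$ of them have the answer "yes." The guess in rule 1 is correct with probability at least $\gamma$. Since $1-\beta\ge e^{-2\beta}$,
$$\ln\frac1{\Pr[\mathcal E]}\le\frac{2\beta\ln k}\gamma+\log_2\alpha\cdot\ln\frac1\beta+\ln\frac1\gamma.$$
Finally, $\beta/\gamma=1/m^2$, and $\ln(1/\gamma)\le\ln(1/\beta)\le m+4\ln m$. $\square$

**Theorem 3** *Let $M$ be a $2$-space whose graph of unit distances has independence number $\alpha$. Then*
$$S(M)\le C(M)\le\ln k+O\!\left((\ln k)^{2/3}(\ln2\alpha)^{1/3}\right),$$
*with an absolute implied constant.*

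*Proof:* Divide an evasion sequence into phases, each ending as soon as all $k$ states have been requested within it. The offline algorithm pays at least $1$ in each complete phase.

Apply Lemma 1, with $\eta=1/m$ and $\Delta=2$, to the Pouring Algorithm. Start the resulting algorithm afresh in each phase. Use it for all requests except the one which completes the phase, and answer that request at cost at most $2$.

The requests passed to the algorithm within one phase miss some state, so Lemma 3 applies. The expected cost of a phase is at most
$$\ln k+O\!\left(\frac{\ln k}m+m^2\ln2\alpha\right).$$
Choose $m=\max\{2,\lceil(\ln k/\ln2\alpha)^{1/3}\rceil\}$. Since $\ln2\alpha\le2\ln k$, this gives the stated bound for $S(M)$. By Theorem 1, $C(M)$ is larger by at most $O(\sqrt{\ln k})$, which the error term absorbs. $\square$

We use the following result of Zuckerman [21], which derandomizes a theorem of Håstad [12]. *For every fixed $0<\delta<\frac12$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\delta}$ from those with independence number at most $n^\delta$.*

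**Theorem 4** *Fix a rational $\Delta$ with $1<\Delta\le2$, and fix $0<\epsilon<(\Delta-1)/2$.*

*(a) Given a $k$-point metric space whose nonzero distances all equal $1$ or $\Delta$, it is NP-hard to distinguish the case*
$$S(M)\le C(M)\le(1+\epsilon)\ln k$$
*from the case*
$$C(M)\ge S(M)\ge(\Delta-\epsilon)\ln k.$$

*(b) There is a polynomial time algorithm which, given a $\Delta$-space with rational distances and at least $k_0(\Delta,\epsilon)$ states, returns a number $z$ such that*
$$z\le S(M)\le C(M)\le(\Delta+\epsilon)z.$$

*Proof:* Part (a): Let $F$ be a graph on $n$ vertices, where we may assume that $n$ is large. Take two copies of $F$, one on each bank of the river, and join every vertex of one copy to every vertex of the other. Give adjacent vertices distance $1$, and all other pairs distance $\Delta$. Since $\Delta\le2$, this is a metric space $M$ on $k=2n$ states. Its graph of unit distances has the same independence number $\alpha$ as $F$.

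If $\alpha\le n^\delta$, Theorem 3 gives
$$C(M)\le\left(1+O(\delta^{1/3})+o(1)\right)\ln k.$$

Suppose instead that $\alpha\ge n^{1-\delta}$. Choose a largest independent set on each bank, and perform random eliminations on these two sets alternately. For each elimination after the first, the offline algorithm crosses the river once and pays $1$. Any online algorithm pays at least $\Delta(H_\alpha-1)$ in expectation. Thus
$$S(M)\ge\Delta(\ln\alpha-1)\ge\left(\Delta(1-\delta)-o(1)\right)\ln k.$$
A sufficiently small $\delta$ gives the claimed gap.

Part (b): Increasing $\theta$ by $r>0$ multiplies every entry of $W_\theta$ by at most $e^{-r}$, and hence does the same to its largest eigenvalue. Bisection on the interval (1), with approximate eigenvalue computations, therefore finds $h$ to any fixed additive accuracy in polynomial time. Return a number $z$ with
$$h-\ln H_{k-1}-1\le z\le h-\ln H_{k-1}.$$
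By Theorems 1 and 2,
$$z\le S(M)\le C(M)\le\left(1+\sqrt\Delta+\sqrt{\Delta h}\right)^2.$$
By (1), $z=(1-o(1))h$ and the right side is $(1+o(1))\Delta h$, uniformly over all $\Delta$-spaces. $\square$

Letting $\epsilon$ be small, Part (a) shows that no fixed factor below $\Delta$ can be achieved in polynomial time, for either $C$ or $S$, unless P = NP. For $\Delta=2$, the hard instances are shortest path metrics of unweighted graphs of diameter two.

## 4 Further Refinements

Theorem 4 treats the metric as the input. It leaves untouched the subdivision method of [3] for the uniform space. It does show that, unless P = NP, no extension of that method to all $\Delta$-spaces can reach every fixed relative accuracy in time polynomial in $k$, however close the fixed number $\Delta>1$ is to $1$.

The proof of Theorem 4(b) works for every fixed $\Delta$, but our hardness factor stops at $2$. The river construction cannot go further, because two states with a common neighbor are at distance at most $2$. We do not know whether the competitiveness of an arbitrary finite metric space can be approximated within some constant factor.

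Theorem 1 leaves a similar question. The diameter enters its proof only when the algorithm of Lemma 1 changes its seed, since the old and new states may then be far apart. If those changes could be made locally, the dependence on $\Delta$ might be removed. We leave open whether $C(M)=(1+o(1))S(M)$ holds uniformly over all $k$-point metric spaces as $k\to\infty$.
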